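# Penalties that prevent label switching in finite mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract**

It has been argued that label switching can be ignored when the number of classes is chosen by BIC. We ask which penalties justify this argument. Switching is measured by the loss of log-likelihood needed to move continuously from a mixture to a relabelled copy. We require this loss to diverge, uniformly in the true parameter, whenever the selected model contains the truth. The components belong to a smooth family, identifiable to all orders, with parameters in a compact box. BIC meets the requirement exactly when there are two classes or the component parameter is scalar. Otherwise, with three classes, a penalty meets it if and only if it dominates $n^{1/3}$. A penalty dominating $n^{1/2}$ suffices for every fixed number of classes and every dimension. Mixtures near a corner of the box show that this is necessary for twenty or more classes in high dimension. The corresponding universal threshold for locating the classes, relative to their separation, is $n^{3/5}$. Finally, the argument also fails for mixtures of Gaussian copulas with unknown Gaussian margins and correlations.

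**Keywords.** BIC, Clustering, Gaussian copula, Label switching, Mixture models, Moments.

**MSC** 62H30, 62F12, 62F25.

## 1 Introduction

In model-based clustering, each class is interpreted through the parameters of one mixture component. These parameters are often estimated by averaging the output of a sampler. Such averages lose their meaning if the components exchange their roles during the run, which is the *label switching* problem [CHR00, Ste00].

Marbac, Biernacki and Vandewalle estimate their mixture of Gaussian copulas in this way, without relabelling. Their justification [MBV14, Section 3.4], which follows [JB14], has two parts. In small samples, BIC retains only classes that are far enough apart to keep their labels. In large samples, switching disappears anyway. This presumes that a sample large enough to *count* the classes is large enough to *label* them. Three lines of work bear on this presumption.

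The *theory of order selection* shows that BIC, and even smaller penalties, recover the number of classes of a fixed mixture under regularity conditions [Ker00, Gas02, GvH13]. It does not describe the labels at the sample size where a class first becomes detectable.

The *topological study of likelihood regions* is the closest earlier work. Yao and Lindsay [YL09] and Kim and Lindsay [KL15] examine when a region of high posterior density or likelihood splits into separate labelled pieces. They relate this to the best fit with fewer components. For a scalar parameter the link is direct, because two classes must meet in order to exchange places. In higher dimension they can turn around each other, and we know of no quantitative link.

The *minimax theory of mixing measures* bounds parameter errors by powers of a distance between mixtures [HK18, WY20, DWYZ23, WMN23]. Without assumptions on separations and proportions, its exponents deteriorate with the number of classes.

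We ask how large a penalty must be for the selection of the true number of classes to exclude label switching. The answer rests on an inequality whose exponent depends neither on the number of classes nor on the dimension. In a regular family, a mixture at distance $\rho$ from all smaller mixtures must move by at least a constant times $\rho^2$ to permute its classes. Over compact boxes, the exponent 2 is optimal.

Section 2 defines the problem. Section 3 states the thresholds and derives their sufficiency. Section 4 constructs the extremal mixtures. Section 5 treats Gaussian copulas, and Section 6 lists the remaining questions. The longer proofs are in the appendices.

## 2 Finite mixtures and label switching

### 2.1 Finite mixture model

**Parameters.** A component has pdf $p(x;a)$, where $a$ belongs to a compact box $A\subset\mathbb R^q$ with nonempty interior. The number of classes $g$ is at most a fixed integer $G\ge2$. The space $\Theta_g$ contains the labelled parameters $\theta=(\pi_k,a_k)_{k\le g}$ with $a_k\in A$, $\pi_k\ge0$ and $\sum_k\pi_k=1$.

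The mixing measure of $\theta$ is $\mu_\theta=\sum_k\pi_k\delta_{a_k}$, and $\mathcal M_g$ is the set of these measures. We write $p_\mu=\int p(\cdot;a)\,d\mu(a)$.

**Data.** The individuals $x_1,\dots,x_n$ are drawn independently from a mixture with parameter $\theta^\star$ and mixing measure $\mu^\star$. This parameter may depend on $n$, which makes the limits below uniform. The log-likelihood is $\ell_n$, and $\hat\ell_g$ is its maximum on $\Theta_g$.

**Definition 2.1** (Regular family). Put $\underline p=\inf_Ap(\cdot;a)$, $\overline p=\sup_Ap(\cdot;a)$ and
$$F_r=\max_{|\beta|\le r}\,\sup_{a\in A}|\partial_a^\beta p(\cdot;a)|\,/\,\underline p .$$
The family is *regular* if both conditions below hold.

- The map $a\mapsto p(x;a)$ is positive and smooth near $A$, and $\int F_r^m\,\overline p<\infty$ for all $r,m\in\mathbb N$.
- The functions $\partial_a^\beta p(\cdot;a)$, for $\beta\in\mathbb N^q$ and $a\in A$, are linearly independent in $L^1$.

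**Example 2.2** (Continuous and integer variables). Take the homoscedastic model of [MBV14] with Gaussian and Poisson margins. Suppose that the variances and correlations are known, and that each integer variable is independent of all other variables within a class. Then $a$ collects the means and the positive Poisson rates.

Here $p(x;a)=p_*(x)e^{\eta(a)\cdot x-\psi(a)}$, where $\eta$ is a diffeomorphism and $p_*$ has all exponential moments. Hence $F_r$ and $\overline p/p_*$ grow at most exponentially. The functions $x^\beta e^{\eta\cdot x}$ are linearly independent on the sample space, so the family is regular.

### 2.2 Model selection and switching barrier

The selected number of classes $\hat g$ maximizes $\hat\ell_g-g\,w_n$ over $g\le G$. We always assume that $w_n\to\infty$. BIC corresponds to $w_n=\frac{q+1}2\log n$.

**Definition 2.3** (Switching barrier). For $g\ge2$, a *switching path* is a continuous path $(\theta_t)$ in $\Theta_g$ whose end is obtained from its start by a permutation of the labels other than the identity. The *barrier* is
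$$B_g=\hat\ell_g-\sup_{\text{switching paths}}\ \min_t\ell_n(\theta_t).$$

Consider the likelihood region $\mathcal R_g(b)=\{\theta\in\Theta_g:\ell_n(\theta)\ge\hat\ell_g-b\}$. If $b<B_g$, its path components fall into $g!$ families exchanged by relabelling. If $b>B_g$, some path component contains two labellings of the same mixture.

We also consider the accuracy with which the classes are located. Let
$$s(\theta)=\min_{j\ne k}|a_j-a_k|,\qquad d(\theta,\theta')=\min_\sigma\max_k|a_k-a'_{\sigma(k)}|,$$
where $\sigma$ ranges over the permutations.

**Definition 2.4** (Safe and resolving penalties). The penalty is *safe for $g$ classes* if, for every sequence $\theta^\star\in\Theta_g$ and every $b>0$,
$$\mathbb P(\hat g=g,\ B_g\le b)\to0 .$$
It is *resolving for $g$ classes* if, for every such sequence and all $b,\eta>0$,
$$\mathbb P\big(\hat g=g,\ d(\theta,\theta^\star)\ge\eta\,s(\theta^\star)\text{ for some }\theta\in\mathcal R_g(b)\big)\to0 .$$

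## 3 Size of the penalty

### 3.1 Main results

In this section the family is regular and $2\le g\le G$.

**Theorem 3.1** (Safe penalties).

1. If $q=1$ or $g=2$, every penalty $w_n\to\infty$ is safe.
2. If $q\ge2$ and $g=3$, the penalty is safe if and only if $w_n/n^{1/3}\to\infty$. This condition remains necessary for $q\ge2$ and $g>3$.
3. For all $q$ and $g$, the penalty is safe if $w_n/n^{1/2}\to\infty$. This condition is necessary when $g\ge20$ and $q\ge q_0$, where $q_0$ is an absolute constant.

In particular, BIC is safe if and only if $q=1$ or $g=2$.

**Theorem 3.2** (Resolving penalties). For all $q$ and $g$, the penalty is resolving if $w_n/n^{3/5}\to\infty$. This condition is necessary when $g\ge5$ and $q\ge10$.

The case $q=1$ of Theorem 3.1 is essentially the observation of [KL15]. The necessity of $n^{1/3}$ holds near every interior point of $A$. The examples for $n^{1/2}$ and $n^{3/5}$ use a corner of $A$.

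### 3.2 Geometric inequalities

Let $L=q(2G-1)$ and $v(a)=(a^\beta)_{|\beta|\le L}$. For a signed measure $\tau$ on $A$, let $\|\tau\|$ be the Euclidean norm of its moment vector $\int v\,d\tau$. The distance to the smaller model is
$$\rho_g(\mu)=\min_{\nu\in\mathcal M_{g-1}}\|\mu-\nu\|.$$
The letters $c,C$ denote positive constants that may change from line to line. In the next two theorems they depend only on $A$ and $G$. No lower bound on the proportions or on the separation is assumed. The proofs are in Appendix A.

**Theorem 3.3** (Cost of a switch). Let $(\mu_t)$ be the mixing measures along a switching path in $\Theta_g$ that starts at $\mu$. Put $\lambda=\max_t\|\mu_t-\mu\|$. Then
$$\rho_g(\mu)^\gamma\le C\lambda,\qquad\text{where }\gamma=\begin{cases}1&\text{if }q=1\text{ or }g=2,\\ 3/2&\text{if }q\ge2\text{ and }g=3,\\ 2&\text{otherwise.}\end{cases}$$

**Theorem 3.4** (Location of the classes). Let $\theta,\theta'\in\Theta_g$, with $\rho=\rho_g(\mu_\theta)>0$ and $\|\mu_\theta-\mu_{\theta'}\|\le c\rho^{5/2}$. Then
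$$\frac{d(\theta,\theta')}{s(\theta)}\le C\,\frac{\|\mu_\theta-\mu_{\theta'}\|}{\rho^{5/2}}.$$

### 3.3 Passage to the likelihood

The next bound is of a familiar type; see [Gas02, DWYZ23, WMN23]. Appendix B proves the uniform version needed here.

**Proposition 3.5** (Likelihood bounds). There are constants $\kappa,K>0$ with the following property. For every sequence $\mu^\star\in\mathcal M_G$, there are variables $0\le R_n=O_P(1)$ such that, with probability tending to one, all $\mu\in\mathcal M_G$ satisfy
$$-Kn\|\mu-\mu^\star\|^2-R_n\le\ell_n(\mu)-\ell_n(\mu^\star)\le-\kappa n\|\mu-\mu^\star\|^2+R_n. \tag{1}$$

*Proof of sufficiency in Theorems 3.1 and 3.2.* Let $\theta^\star\in\Theta_g$, and work on the event (1). If $\hat g=g$, then
$$w_n\le\hat\ell_g-\hat\ell_{g-1}\le2R_n+Kn\rho_g(\mu^\star)^2. \tag{2}$$
Since $\hat\ell_g\ge\ell_n(\mu^\star)$, we also have
$$\|\mu_\theta-\mu^\star\|^2\le\frac{b+R_n}{\kappa n}\qquad\text{for all }\theta\in\mathcal R_g(b). \tag{3}$$

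If $B_g\le b$, then $\mathcal R_g(b+1)$ contains a switching path. By (3), this path has $\lambda=O_P(n^{-1/2})$. The function $\rho_g$ is 1-Lipschitz, so Theorem 3.3 bounds $\rho_g(\mu^\star)$ by $O_P(n^{-1/(2\gamma)})$ on this event. Then (2) gives $w_n\le O_P(n^{1-1/\gamma})$. This has vanishing probability when $w_n/n^{1-1/\gamma}\to\infty$.

For Theorem 3.2, note that $R_n\le w_n/4$ with probability tending to one. In that case (2) gives $\rho_g(\mu^\star)^2\ge w_n/(2Kn)$. By (3), the ratio $\|\mu_\theta-\mu^\star\|/\rho_g(\mu^\star)^{5/2}$ is then $O_P(n^{3/4}w_n^{-5/4})=o_P(1)$, uniformly on $\mathcal R_g(b)$. Theorem 3.4 concludes the proof. □

## 4 Extremal mixtures

Each example below is a cluster of classes of size $\varepsilon$. Its second moments reveal the number of classes, while a certain deformation affects only the moments of degree $h$ or more.

### 4.1 An interior configuration

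**Example 4.1** (Three classes, $h=3$). Let $q\ge2$ and let $a_\circ$ be interior to $A$. Take equal proportions and
$$a_k(t)=a_\circ+\varepsilon\big(\cos(t+2k\pi/3),\ \sin(t+2k\pi/3),\ 0,\dots,0\big).$$
For $t\in[0,2\pi/3]$, this is a switching path. The moments of degree at most two are constant, since a regular triangle is a 2-design [DGS77]. Hence $\|\mu_t-\mu_0\|\le C\varepsilon^3$.

The covariance matrix of $\mu_0$ has two eigenvalues equal to $\varepsilon^2/2$. That of a measure with two atoms has rank at most one. Hence $\rho_3(\mu_0)\ge c\varepsilon^2$.

### 4.2 Two configurations at a corner

Let $\xi$ be a finitely supported probability measure on a set $P$. Call it *minimal on $P$* if no probability measure on $P$ with fewer atoms has the same moments up to degree two.

After a translation and reflections, which replace $\|\cdot\|$ by an equivalent norm, we may assume that $A$ coincides with $\mathbb R_+^q$ near the origin. A polytope defined by at most $q$ inequalities can be written $P=\{y:T(y)\in\mathbb R_+^q\}$, with $T$ affine and injective.

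**Lemma 4.2** (Corner embedding). Let $\xi$ have $g$ atoms and be minimal on this polytope. For small $\varepsilon$, its image $\mu$ under $\varepsilon T$ satisfies $\rho_g(\mu)\ge c\varepsilon^2$.

The proof is in Appendix C.

**Example 4.3** (Twenty classes, $h=4$). Let
$$W=\{5,11,13,17,19\},\qquad y(t)=(e^{iwt})_{w\in W}\in\mathbb C^5=\mathbb R^{10}.$$
Let $\xi_t$ be uniform on the twenty points $y(t+2k\pi/20)$. As $t$ goes from $0$ to $2\pi/20$, these points are permuted cyclically.

*The moments up to degree three are constant.* The set $\pm W$ contains each odd residue modulo 20 exactly once. A sum of one or three of its elements is odd, and a sum of two is divisible by 20 only when it is zero. Thus $\xi_t$ has the same moments up to degree three as the image under $y$ of the uniform law on the circle.

*The measure $\xi_0$ is minimal on the convex hull of the curve.* Suppose that a measure on this hull has fewer than twenty atoms and the same moments up to degree two. It gives $|y|^2$ the mean 5, so it is carried by the curve. As $y$ is injective on the circle, it is the image of a measure $\zeta$ with the same number of atoms.

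The Fourier coefficients of $\zeta$ vanish on $\pm W$ and on the nonzero sums of two elements of $\pm W$. Differences of elements of $W$ give $2,4,6,8,12,14$. Sums give $10,16,18$ and every even number from 22 to 38. The Gram matrix of $e^{2ijt}$, $0\le j\le19$, in $L^2(\zeta)$ is therefore
$$\begin{pmatrix}I_{10}&zI_{10}\\ \bar zI_{10}&I_{10}\end{pmatrix},\qquad z=\int e^{20it}\,d\zeta(t).$$
Its rank is less than 20, so $|z|=1$. Hence $\zeta$ is carried by a regular 20-gon. Its discrete Fourier transform vanishes at every nonzero residue modulo 20. It is therefore uniform on the 20-gon, a contradiction.

*Passage to a polytope.* The convex hull is the intersection of a decreasing sequence of polytopes. By compactness, $\xi_0$ is minimal on one of them. Let $q_0$ be the number of inequalities defining it. For $q\ge q_0$, the images $\mu_t$ of $\xi_t$ under $\varepsilon T$ form a switching path with
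$$\rho_{20}(\mu_0)\ge c\varepsilon^2,\qquad\|\mu_t-\mu_0\|\le C\varepsilon^4 .$$

**Example 4.4** (Five classes, $h=5$). Let $\xi$ be uniform on a regular pentagon inscribed in the unit circle. Let $\xi'$ be its rotation by a small angle $\alpha>0$. Their moments agree up to degree four. Let $P_\alpha$ be the convex hull of the ten points.

A measure on $P_\alpha$ with the moments of $\xi$ up to degree two is carried by the ten vertices. Suppose that such a measure with at most four atoms exists for arbitrarily small $\alpha$. A limit is carried by at most four vertices of the pentagon, and its Fourier coefficients vanish at $\pm1$ and $\pm2$. This is impossible, so we can fix $\alpha$ such that $\xi$ is minimal on $P_\alpha$.

For $q\ge10$, the images of $\xi$ and $\xi'$ under $\varepsilon T$ define parameters $\theta,\theta'$ with
$$\rho_5(\mu_\theta)\ge c\varepsilon^2,\qquad\|\mu_\theta-\mu_{\theta'}\|\le C\varepsilon^5,\qquad d(\theta,\theta')\ge c\,s(\theta).$$

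### 4.3 Necessity of the penalties

**Lemma 4.5** (Additional classes). Let $\mu_\varepsilon\in\mathcal M_{g_0}$ have atoms tending to a point $a_\circ$, with $\rho_{g_0}(\mu_\varepsilon)\ge c\varepsilon^2$. Let $g_0<g\le G$, and let $\chi$ be a fixed probability measure with exactly $g-g_0$ atoms in $A\setminus\{a_\circ\}$. Then $\rho_g((\mu_\varepsilon+\chi)/2)\ge c'\varepsilon^2$ for small $\varepsilon$, with $c'>0$.

This lemma, proved in Appendix C, extends each example to any larger number of classes.

*Proof of necessity in Theorems 3.1 and 3.2.* For $h=3,4,5$, the exponent $1-2/h$ equals $1/3$, $1/2$, $3/5$. Suppose that $w_n\le Cn^{1-2/h}$ along a subsequence. Take as $\mu^\star$ the initial measure of the corresponding example, with $\varepsilon=Mn^{-1/(2h)}$. For a large constant $M$, we have $\kappa n\rho_g(\mu^\star)^2\ge2Gw_n$.

By (1), a model with fewer than $g$ classes loses at least $2Gw_n-R_n$ in log-likelihood. A model with more classes gains at most $R_n$. Hence $\mathbb P(\hat g=g)\to1$ along the subsequence.

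All the deformed measures lie within $CM^hn^{-1/2}$ of $\mu^\star$. By (1), their log-likelihoods are at least $\hat\ell_g-2R_n-CM^{2h}$. For a large fixed $b$, they all belong to $\mathcal R_g(b)$ with probability at least $1/2$. The penalty is thus not safe when $h=3$ or $4$, and not resolving when $h=5$. □

## 5 Application to the mixture of Gaussian copulas

A Gaussian family with unknown means and variances is not regular, because the heat equation links its derivatives. Nevertheless, the phenomenon of Example 4.1 occurs in the heteroscedastic model of [MBV14].

**The model.** Consider four continuous variables. The means, variances and correlations are all unknown and specific to each class. The pair formed by the mean and the covariance matrix ranges over a compact set of nondegenerate values, with $(0,I)$ in its interior.

Let $\theta_t$ have three equal proportions and standard Gaussian margins. Its correlations are zero, except for
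$$\Gamma_k[1,2]=\varepsilon\cos(t+2k\pi/3),\qquad\Gamma_k[3,4]=\varepsilon\sin(t+2k\pi/3).$$

**Theorem 5.1** (Detected classes with exchangeable labels). Draw the data from $\theta_0$, with $n\varepsilon^4/\log n\to\infty$ and $n\varepsilon^6\to0$. Then $\hat\ell_3-\hat\ell_2\ge cn\varepsilon^4$ with probability tending to one, so BIC prefers three classes to one or two. Moreover,
$$\sup_{0\le t\le2\pi/3}|\ell_n(\theta_t)-\ell_n(\theta_0)|\to0\quad\text{in probability.}$$

The proof is in Appendix D. For a given small $\varepsilon$, the theorem concerns the sample sizes $\varepsilon^{-4}\log(1/\varepsilon)\ll n\ll\varepsilon^{-6}$. This range lies between the two regimes considered in [MBV14]. Within it, all three classes are detected, yet the likelihood is flat along a path that permutes them.

## 6 Conclusion and future extensions

In a regular family, a correct selection by BIC excludes label switching only for two classes or a scalar parameter. The threshold valid for all numbers of classes and all compact boxes is $\sqrt n$. Locating the classes, relative to their separation, raises it to $n^{3/5}$.

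Several questions are not settled here. For $q\ge2$ and $g\ge4$, the safe exponent lies between $1/3$ and $1/2$. We do not determine it for each pair $(g,q)$, nor when the true classes stay away from the boundary of $A$. The sufficient conditions do not cover a selected model that is too small. They also exclude unknown variances and ordinal variables; with the latter, a single distribution can have a whole loop of explanations [MSvS03]. Finally, the barrier is a property of the likelihood, and the switching time of a particular sampler would need a separate study.

## References

[CHR00] G. Celeux, M. Hurn, and C.P. Robert. Computational and inferential difficulties with mixture posterior distributions. *Journal of the American Statistical Association*, 95:957–970, 2000.

[DGS77] P. Delsarte, J.M. Goethals, and J.J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

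[DWYZ23] N. Doss, Y. Wu, P. Yang, and H.H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51:62–95, 2023.

[Fen29] W. Fenchel. Über Krümmung und Windung geschlossener Raumkurven. *Mathematische Annalen*, 101:238–252, 1929.

[Gas02] E. Gassiat. Likelihood ratio inequalities with applications to various mixtures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38:897–906, 2002.

[GvH13] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59:1115–1128, 2013.

[GW69] G.H. Golub and J.H. Welsch. Calculation of Gauss quadrature rules. *Mathematics of Computation*, 23:221–230, 1969.

[HK18] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46:2844–2870, 2018.

[JB14] J. Jacques and C. Biernacki. Model-based clustering for multivariate partial ranking data. *Journal of Statistical Planning and Inference*, 149:201–217, 2014.

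[Ker00] C. Keribin. Consistent estimation of the order of mixture models. *Sankhyā A*, 62:49–66, 2000.

[KL15] D. Kim and B.G. Lindsay. Empirical identifiability in finite mixture models. *Annals of the Institute of Statistical Mathematics*, 67:745–772, 2015.

[MBV14] M. Marbac, C. Biernacki, and V. Vandewalle. Model-based clustering of Gaussian copulas for mixed data. *arXiv:1405.1299*, version of May 6, 2014.

[MSvS03] D. Mond, J. Smith, and D. van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proceedings of the Royal Society A*, 459:2821–2845, 2003.

[Ste00] M. Stephens. Dealing with label switching in mixture models. *Journal of the Royal Statistical Society B*, 62:795–809, 2000.

[WMN23] Y. Wei, S. Mukherjee, and X. Nguyen. Minimum Φ-distance estimators for finite mixing measures. *arXiv preprint*, 2023.

[WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007, 2020.

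[YL09] W. Yao and B.G. Lindsay. Bayesian mixture labeling by highest posterior density. *Journal of the American Statistical Association*, 104:758–767, 2009.

## A Proof of the geometric inequalities

For a polynomial $f$, let $|f|$ be the Euclidean norm of its coefficients. We use four elementary facts.

**(a) Normalization.** If $\mu\in\mathcal M_G$ and $\nu$ is a nonnegative measure on $A$ with at most $g-1$ atoms, then $\rho_g(\mu)\le C\|\mu-\nu\|$. Indeed, write $\nu=m\nu'$ with $\nu'\in\mathcal M_{g-1}$. Then $|m-1|\le\|\mu-\nu\|$, and $\|\nu'\|$ is bounded.

**(b) Merging.** Replacing $\omega_1\delta_{b_1}+\omega_2\delta_{b_2}$ by one atom at the barycentre $\bar b$ changes a measure by at most $C\sum_i\omega_i|b_i-\bar b|^2$. This follows from Taylor's formula.

**(c) Crossing.** For every direction $u$, two classes have the same projection on $u$ at some time of a switching path. Otherwise their order would be preserved, and the permutation would be the identity.

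**(d) Choice of direction.** Given at most $G^2$ vectors $z_i$, some unit vector $u$ satisfies $|u\cdot z_i|\ge c|z_i|$ for all $i$. To see this, choose $u$ uniformly and apply a union bound.

**Lemma A.1** (Smooth test functions). For $\mu,\nu\in\mathcal M_G$ and smooth $f$,
$$\Big|\int f\,d(\mu-\nu)\Big|\le C\|f\|_{C^L(A)}\|\mu-\nu\|.$$

*Proof.* The atoms lie on a product grid in $A$ with at most $2G$ values per coordinate. Replace $f$ by its tensor Newton interpolant on this grid, which has degree at most $L$. Its Newton coefficients are divided differences, and they are bounded by $\|f\|_{C^L(A)}$. □

**Lemma A.2** (Interpolation polynomials). Let $\mu=\sum_{k\le g}\pi_k\delta_{a_k}$ have $\rho=\rho_g(\mu)>0$. There are polynomials $f_k$ and a vector of polynomials $r$, all of degree at most $L$, such that
$$v(a)=\sum_k\pi_kf_k(a)\,v(a_k)+r(a), \tag{4}$$
$$f_k(a_j)=\delta_{jk}/\pi_k,\qquad|f_k|\le C/\rho,\qquad r(a_k)=0 .$$
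Each coordinate of $r$ has coefficient norm at most one.

*Proof.* Since $\rho>0$, the proportions are positive. Let $z\in\mathbb R^g$ be nonzero, with $|z_j|$ maximal. The measure $\sum_k\pi_k(1-z_k/z_j)\delta_{a_k}$ is nonnegative and has at most $g-1$ atoms. By (a),
$$\rho\max_k|z_k|\le C\Big|\sum_k\pi_kz_kv(a_k)\Big|.$$
Thus the vectors $\pi_kv(a_k)$ are independent, and the coordinate functionals of the orthogonal projection on their span have norm at most $C/\rho$. Let $f_k(a)$ be these coordinates of $v(a)$, and let $r(a)$ be the residual. □

The next lemma uses the classical description of quadrature nodes as eigenvalues [GW69].

**Lemma A.3** (Stability of the projections). Let $\mu$ have exactly $g$ atoms. Let $\phi_1,\dots,\phi_g$ be polynomials of degree at most $L$, orthonormal in $L^2(\mu)$, with $|\phi_k|^2\le\Lambda$. Let $\nu\in\mathcal M_g$ and $\eta=\Lambda\|\mu-\nu\|$. If $\eta\le c$, then $\nu$ has exactly $g$ atoms. Moreover, in every unit direction $u$, the sorted projections of the atoms of $\mu$ and $\nu$ differ by at most $C\eta$.

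*Proof.* Put $H_\nu=\int\phi\phi^T d\nu$ and $J_\nu=\int(u\cdot a)\,\phi\phi^T d\nu$. Lemma A.1 gives $H_\nu=I+O(\eta)$ and $J_\nu=J_\mu+O(\eta)$. So $H_\nu$ is invertible, and $\nu=\sum_k\omega_k\delta_{b_k}$ has $g$ atoms.

The square matrix with rows $\sqrt{\omega_k}\,\phi(b_k)^TH_\nu^{-1/2}$ is orthogonal. Hence $H_\nu^{-1/2}J_\nu H_\nu^{-1/2}$ has the eigenvalues $u\cdot b_k$. Likewise, $J_\mu$ has the eigenvalues $u\cdot a_k$, so its norm is bounded. The two symmetric matrices differ by $O(\eta)$, and Weyl's inequality applies. □

*Proof of Theorem 3.3.* Write $\rho=\rho_g(\mu)$, and assume that $\rho>0$.

**General case.** We may assume that $\lambda/\rho^2$ is smaller than any prescribed constant. Fix $t$ and put $H_{jk}=\pi_k\int f_jf_k\,d\mu_t$. Lemmas A.1 and A.2 give
$$\max_j\sum_k|H_{jk}-\delta_{jk}|\le C\lambda/\rho^2\le1/2 .$$
So $H$ is invertible. It follows that $\mu_t$ has exactly $g$ atoms, and that the $f_k$ form a basis of the functions on its support.

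On this support, write $r=\sum_k\pi_kf_k\,u_k$ with vector coefficients $u_k$. Since $r$ vanishes on the support of $\mu$,
$$\Big|\sum_kH_{jk}u_k\Big|=\Big|\int f_j\,r\,d(\mu_t-\mu)\Big|\le C\lambda/\rho .$$
Therefore $\max_k|u_k|\le\tau$, where $\tau=2C\lambda/\rho$. As $\rho$ is bounded, we may assume that $\tau\le1/2$.

For an atom $b$ of $\mu_t$, put $S=\sum_k\pi_k|f_k(b)|$ and $M=\max_kf_k(b)$. Then $|r(b)|\le\tau S$. The constant coordinate of (4) gives $\sum_k\pi_kf_k(b)\ge1-\tau S$. Hence
$$S\le2\max(M,0)-\sum_k\pi_kf_k(b)\le2\max(M,0)-1+S/2 .$$
Thus $M>0$ and $S\le4M$, which yields
$$|r(b)|/M\le4\tau. \tag{5}$$

We now adapt Fenchel's argument for connected sets [Fen29]. Some class travels from $a_i$ to $a_j$, with $j\ne i$. Along its trajectory, $f_i-\max_{k\ne i}f_k$ passes from $1/\pi_i$ to $-1/\pi_j$. At some time, its position $b$ is therefore such that $M$ is attained by two indices. The measure
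$$\nu=\frac1M\,\delta_b+\sum_k\pi_k\Big(1-\frac{f_k(b)}M\Big)\delta_{a_k}$$
is nonnegative and has at most $g-1$ atoms. By (4), $\|\nu-\mu\|=|r(b)|/M$. Facts (a) and (5) give $\rho\le C\lambda/\rho$, as required.

**Scalar parameter.** By (c), some $\mu_t$ belongs to $\mathcal M_{g-1}$. Hence $\rho\le\lambda$.

**Two or three classes, $q\ge2$.** Let $e_1\ge e_2$ be the two largest eigenvalues of the covariance matrix of $\mu$. Its other eigenvalues vanish. Let $u_1,u_2$ be corresponding orthonormal eigenvectors, and let $m$ be the mean. Let $Q(a)$ be the squared distance from $a$ to the line $m+\mathbb Ru_1$. Then $\int Q\,d\mu=e_2$.

By (c), two classes have the same foot on this line at some time $t$. Their barycentre minimizes the weighted sum of squared distances. So, by (b), merging them costs at most $C\int Q\,d\mu_t$. Therefore
$$\rho\le C(e_2+\lambda). \tag{6}$$
If $g=2$, then $e_2=0$ and the proof is complete.

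Let $g=3$ and $e_2>0$. The polynomials $1$ and $u_i\cdot(a-m)/\sqrt{e_i}$, for $i=1,2$, satisfy Lemma A.3 with $\Lambda=C/e_2$. The matrix $(\sqrt{\pi_k}\,\phi_i(a_k))$ is orthogonal. Hence, for $j\neq k$,
$$|a_j-a_k|^2\ge e_2\,|\phi(a_j)-\phi(a_k)|^2=e_2(1/\pi_j+1/\pi_k)\ge4e_2 .$$
By (d), the three projections on some direction are separated by $c\sqrt{e_2}$. If $\lambda/e_2$ were a small enough multiple of $\sqrt{e_2}$, Lemma A.3 would keep them distinct along the whole path. This would contradict (c). Thus $e_2\le C\lambda^{2/3}$. As $\lambda$ is bounded, (6) gives $\rho\le C\lambda^{2/3}$. □

*Proof of Theorem 3.4.* Put $\delta=\|\mu_\theta-\mu_{\theta'}\|$. Merging the two closest classes gives $s(\theta)\ge c\sqrt\rho$.

The polynomials $\sqrt{\pi_k}f_k$ satisfy Lemma A.3 with $\Lambda=C/\rho^2$. For each $k$, apply (d) to the vectors $a_k-a'_j$, $j\le g$. Lemma A.3 in the resulting direction provides an index $j$ with $|a_k-a'_j|\le C\delta/\rho^2$.

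When $\delta/\rho^{5/2}$ is small, this bound is less than $s(\theta)/2$. Distinct indices $k$ then give distinct indices $j$. Hence $d(\theta,\theta')\le C\delta/\rho^2$, and it remains to divide by $s(\theta)$. □

## B Proof of the likelihood bounds

We first show that
$$\|\mu-\nu\|\le C\|p_\mu-p_\nu\|_{L^1}\qquad\text{on }\mathcal M_G. \tag{7}$$
Otherwise, there are normalized differences $\tau_m=(\mu_m-\nu_m)/\|\mu_m-\nu_m\|$ with $\|p_{\tau_m}\|_{L^1}\to0$. By Lemma A.1, they are bounded in the dual of $C^L(A)$. Along a subsequence, their atoms converge and they tend weakly to a finitely supported distribution.

This distribution has a moment vector of norm one. It is thus a nonzero finite combination of derivatives of Dirac masses. By Fatou's lemma, it annihilates $p(x;\cdot)$ for almost every $x$. This contradicts regularity and proves (7).

*Proof of Proposition 3.5.* Let $\delta=\|\mu-\mu^\star\|$. If $\delta=0$, then $\mu=\mu^\star$ by Lemma A.1. Otherwise put
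$$\tau=(\mu-\mu^\star)/\delta,\qquad h_x(a)=p(x;a)/p_{\mu^\star}(x),\qquad S(x)=\int h_x\,d\tau .$$
Then $p_\mu/p_{\mu^\star}=1+\delta S$ lies in $[1/F_0,F_0]$, and $|S|\le CF_L$. Taylor's formula gives
$$\delta S-\tfrac12\delta^2F_0^2S^2\le\log(1+\delta S)\le\delta S-\tfrac12\delta^2S^2/F_0^2. \tag{8}$$

Define
$$Z_n(a)=\frac1{\sqrt n}\sum_i(h_{x_i}(a)-1),\qquad V_n(a,a')=\frac1n\sum_i\frac{h_{x_i}(a)h_{x_i}(a')}{F_0(x_i)^2}.$$
The processes $Z_n$ and $\sqrt n(V_n-\mathbb EV_n)$ are centred sums of independent terms. By regularity and $p_{\mu^\star}\le\overline p$, their Sobolev norms of any fixed order have bounded second moments. Sobolev embedding then gives
$$\|Z_n\|_{C^L}=O_P(1),\qquad\|V_n-\mathbb EV_n\|_{C^{2L}}=o_P(1).$$

Apply Lemma A.1 to $Z_n$, and to $V_n-\mathbb EV_n$ in each variable. Uniformly in $\mu$,
$$\Big|\sum_iS(x_i)\Big|\le C\sqrt n\,\|Z_n\|_{C^L},\qquad\frac1n\sum_i\frac{S(x_i)^2}{F_0(x_i)^2}=\mathbb E\frac{S^2}{F_0^2}+o_P(1).$$
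By the Cauchy–Schwarz inequality and (7), $\mathbb E[S^2/F_0^2]\ge(\mathbb E|S|)^2/\mathbb EF_0^2\ge c$. Also, $n^{-1}\sum_iF_0(x_i)^2S(x_i)^2\le Cn^{-1}\sum_iF_L(x_i)^4$. By Chebyshev's inequality, this is below a constant with probability tending to one.

Sum (8) over the sample, and absorb the linear term by the inequality between arithmetic and geometric means. This gives (1), with $R_n=C\|Z_n\|_{C^L}^2$. □

## C Proof of the lemmas on extremal mixtures

*Proof of Lemma 4.2.* Let $T_0$ be the linear part of $T$. Since $P$ is bounded, $T_0z\in\mathbb R_+^q$ implies $z=0$.

Suppose that, along a sequence $\varepsilon\to0$, some measures $\sum_{k<g}\omega_k\delta_{b_k}$ are at distance $o(\varepsilon^2)$ from $\mu$. The vectors $Y_k=\sqrt{\omega_k}\,(1,b_k/\varepsilon)\in\mathbb R_+^{1+q}$ satisfy
$$\sum_{k<g}Y_kY_k^T\to\int(1,T(y))\,(1,T(y))^T\,d\xi(y).$$
They are bounded, so we may assume that they converge. Each limit lies in the range of the matrix on the right. It thus has the form $(t_k,\,t_kT(0)+T_0z_k)$, with nonnegative coordinates.

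If $t_k=0$, then $z_k=0$. If $t_k>0$, then $z_k/t_k\in P$. As $T$ is injective, $\sum_{t_k>0}t_k^2\,\delta_{z_k/t_k}$ is a probability measure on $P$ with the moments of $\xi$ up to degree two. It has fewer than $g$ atoms, which contradicts minimality. □

*Proof of Lemma 4.5.* Choose nonnegative smooth functions $\psi_0,\dots,\psi_{g-g_0}$ with disjoint supports. Take $\psi_0$ equal to one near $a_\circ$, and each of the others equal to one at a different atom of $\chi$.

Let $\nu\in\mathcal M_{g-1}$ be at distance $\delta$ from $(\mu_\varepsilon+\chi)/2$. If $\delta$ is below a fixed constant, Lemma A.1 gives $\int\psi_j\,d\nu>0$ for every $j\ge1$. The measure $2\psi_0\nu$ then has at most $g_0-1$ atoms. Lemma A.1 also gives $\|2\psi_0\nu-\mu_\varepsilon\|\le C\delta$. By (a), $c\varepsilon^2\le C\delta$. □

## D Proof for the Gaussian copulas

Write $p_t$ for the pdf with parameter $\theta_t$.

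**Distance to two classes.** Consider a Gaussian mixture with two classes, and put $\omega=\pi_1\pi_2\le1/4$. Let $l(u)$ and $\Delta(u)$ be the differences, class 1 minus class 2, between the means and between the variances of $u\cdot x$. Expanding the cumulant generating function gives the fourth cumulant of $u\cdot x$:
$$\omega\big\{3\Delta^2+6(\pi_2-\pi_1)\Delta l^2+(1-6\omega)l^4\big\}=3\omega\big\{\Delta+(\pi_2-\pi_1)l^2\big\}^2-\omega(2-6\omega)\,l^4 .$$
This is a difference of squares, hence a product of two real quadratic forms in $u$. Such products form a closed cone, since $|Q_1Q_2|\ge c|Q_1||Q_2|$ for quadratic forms.

Under $p_0$, the fourth cumulant is
$$6\varepsilon^2(u_1^2u_2^2+u_3^2u_4^2)=6\varepsilon^2(u_1u_2+iu_3u_4)(u_1u_2-iu_3u_4).$$
Both complex factors are irreducible, and neither is proportional to a real form. This quartic is therefore at distance $c\varepsilon^2$ from the cone.

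The eighth moments are bounded on the parameter set. By the Cauchy–Schwarz inequality, fourth cumulants are then Lipschitz for the Hellinger distance $H(\theta)=\|\sqrt{p_\theta}-\sqrt{p_0}\|_{L^2}$. Hence $H(\theta)\ge c\varepsilon^2$ for every $\theta\in\Theta_2$.

**Selection.** For a fixed $\theta\in\Theta_2$, apply Markov's inequality to the square root of the likelihood ratio:
$$\mathbb P\big(\ell_n(\theta)-\ell_n(\theta_0)\ge-nH^2/2\big)\le e^{nH^2/4}(1-H^2/2)^n\le e^{-nH^2/4}.$$
With probability tending to one, $\max_i|x_i|^2\le C\log n$. All component densities at the data are then at least $n^{-C}$, so $\ell_n$ is Lipschitz on $\Theta_2$ with a constant polynomial in $n$. A net of polynomial size thus approximates $\hat\ell_2$ within one.

Since $n\varepsilon^4/\log n\to\infty$, a union bound gives $\hat\ell_2\le\ell_n(\theta_0)-cn\varepsilon^4$ with probability tending to one. Finally, $\hat\ell_3\ge\ell_n(\theta_0)$.

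**Flatness.** Expand the component density to second order in its two nonzero correlations, around zero. The average of this Taylor polynomial over the three classes does not depend on $t$. The gradient of the remainder is of order $\varepsilon^2$, and the correlations move at speed $\varepsilon$. For small $\varepsilon$, we obtain
$$|\partial_tp_t(x)|\le C\varepsilon^3e^{|x|^2/10}\,p_0(x).$$
The expectation of $e^{|x|^2/5}$ under $p_0$ is bounded.

Put $U_t=p_t/p_0-1$. Then $U_0=0$, and $\partial_tU_t$ is centred under $p_0$. Integrating in $t$ gives
$$\mathbb E\sup_t\Big|\sum_iU_t(x_i)\Big|\le C\sqrt n\,\varepsilon^3,\qquad\mathbb E\sum_i\sup_tU_t(x_i)^2\le Cn\varepsilon^6 .$$
Both bounds tend to zero. The second shows that all $|U_t(x_i)|$ are at most $1/2$ with probability tending to one. The inequality $|\log(1+U)-U|\le U^2$, valid for $|U|\le1/2$, completes the proof of Theorem 5.1. □
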